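\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}

\title{Local inference of biased binary reputations on arbitrary networks,\\
with fifteen ratings per link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reputation model analyzed by Manoel and Vicente, each entity of a
network is independently trustworthy with probability $q>1/2$. A rating tells,
correctly with probability $p>1/2$, whether two linked entities are of the same
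kind. Local algorithms are known to be optimal on tree-like networks. We treat
arbitrary networks. For known $p,q$ and any $\delta>0$, we prove that an
estimate which reads fifteen independent ratings on each link of a neighborhood
of bounded size is, up to $\delta$, as accurate as the best estimate based on
one rating on every link of the whole network. This holds for every entity of
every finite graph, and for every loss with values in $[0,1]$. The size of the
neighborhood depends only on $p,q,\delta$, and the number fifteen is universal.
The gap between linear-time and optimal estimation of individual reputations is
therefore at most a factor of fifteen in the number of ratings. The proof
spends part of the ratings on a random guess whose errors form a ferromagnet,
and uses this guess to remove the frustration from the posterior.
\end{abstract}

\section{Introduction}
\label{sec:intro}

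A network without a central authority has to work out which of its members can
be trusted from the ratings that they give one another \cite{Josang,Ermon}. Its
members are often small devices that can afford to consult only a few others.
How much is lost when a reputation is computed from nearby ratings alone?

Manoel and Vicente \cite{MV} posed the estimation of reputations as Bayesian
inference and mapped it onto a spin glass in a field. They analyzed belief
propagation on random graphs by the cavity method. They also asked whether good
performance survives a change of topology, and gave numerical evidence that it
does on the square lattice. An operator seldom chooses the topology, so one
would like a guarantee for all networks.

There is reason to doubt that such a guarantee exists. The posterior is a
frustrated Ising model, whose marginals are intractable in the worst case.
Closely related inference problems have \emph{hard phases}, in which the data
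determine the signal while local algorithms learn almost nothing \cite{ZK}.

The positive results in the literature use the geometry of the graph. For
locally tree-like graphs, the optimality of local algorithms was conjectured in
\cite{KMS,MX}, and follows from the uniqueness theorem of Yu and Polyanskiy for
the cavity equation \cite{YP}. For amenable graphs, such as lattices, efficient
optimal inference is possible with a vanishing amount of side information
\cite{EM,ElAlaoui}. Error rates of the right order at low noise are known for
grids and for graphs with suitable tree decompositions \cite{GRSY,FRS}. These
methods do not reach a general graph that both expands and has many overlapping
short cycles.

In this paper we remove all assumptions on the graph, at the price of a constant
factor in the number of ratings. Suppose that trustworthy entities are favored
by the prior, however slightly, and that the parameters are known. We show that
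a local estimate with fifteen independent ratings per link matches the optimal
global estimate with one rating per link, to any prescribed accuracy. The factor
does not depend on the network, the noise, the bias or the accuracy. We know of
no earlier comparison of this kind for all graphs. On tree-like and amenable
graphs the results above need no repeated ratings, so they are not implied by
ours.

The proof builds on four known ideas. The first is the two-replica computation
by which Nishimori mapped a spin glass with correlated disorder onto the pure
Ising model \cite{Nishimori}. The second is a monotonicity argument of Rebeschini
and van Handel \cite{RvH}, going back to F\"ollmer \cite{Follmer}, for a
ferromagnet observed through noise at its sites. We extend it to weak
observations of bonds. The third is the use of concavity, layer by layer, to
control a boundary condition, as done by Dembo and Montanari on trees \cite{DM}.
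The fourth is the replacement of one observation channel at a time by a less
noisy one \cite{PW,AB}.

Section \ref{sec:model} gives the model, the algorithm and the results. Section
\ref{sec:theor} shows how a ferromagnetic guess screens off distant entities.
Section \ref{sec:perf} derives the performance guarantees. Section
\ref{sec:limits} examines how far they can be pushed, and section
\ref{sec:concl} concludes.

\section{Estimating reputations}
\label{sec:model}

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, the entities. The
reputations $r_v\in\{-1,1\}$ are independent, with $P(r_v=1)=q$. A link
$e=\{u,v\}$ can be rated several times, and its $k$th rating is
\begin{equation}
 J_e^{(k)}=\xi_e^{(k)}r_ur_v .
\end{equation}
The signs $\xi_e^{(k)}$ are independent of each other and of $r$, and equal $1$
with probability $p$. The \emph{signal level} $p$ and the \emph{reputation bias}
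$q$ are known and lie in $(1/2,1)$. We put
\begin{equation}
 \alpha_p=\frac12\ln\frac{p}{1-p},\qquad
 \alpha_q=\frac12\ln\frac{q}{1-q},\qquad
 b_q=\frac{1}{\sinh^2(\alpha_q/2)}\le\frac{4}{(2q-1)^2}.
\end{equation}
The model of \cite{MV} is the one in which only $J^{(1)}=(J_e^{(1)})_{e\in E}$
is observed.

Fix an entity $i$. A \emph{loss} is a function $\ell(a,r_i)\in[0,1]$ of an
action $a$ and of the true reputation. The least risk attainable from data $\cA$
is
\begin{equation}
 \varepsilon_\ell(\cA)=\E\,\inf_a\E[\ell(a,r_i)\mid\cA].
\end{equation}
For $\ell=\mathbf 1\{a\ne r_i\}$ this is the error probability of marginal
posterior maximization (MPM), whose average over $i$ is the performance measure
of \cite{MV}. Other losses can make it costlier to trust a bad entity than to
reject a good one. We also write
$\mathrm{mmse}(\cA)=\E(r_i-\E[r_i\mid\cA])^2$.

Order the neighbors of each entity in any way. Let $\cN_{R,D}(i)$ be the
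subgraph formed by all walks of at most $R$ steps from $i$, where each step goes
from an entity to one of its first $D$ neighbors. It has at most $(D+1)^R$
vertices. For $D=\infty$ it is the usual neighborhood of radius $R$. Let
$J^{K}_{R,D}$ denote the first $K$ ratings on the links of $\cN_{R,D}(i)$. The
\emph{local estimate} computes the marginal at $i$ of
\begin{equation}
 P(r\mid J^K_{R,D})\propto
 \exp\Big(\alpha_p\sum_{\{u,v\}}\sum_{k=1}^K J^{(k)}_{uv}r_ur_v
 +\alpha_q\sum_v r_v\Big),
 \label{eq:post}
\end{equation}
where the sums run over this subgraph, and then takes the best action. For fixed
$R,D,K$ this takes constant time per entity (appendix \ref{app:alg}).

\begin{theorem}
\label{thm:main}
For all $p,q\in(1/2,1)$ and $\delta>0$ there are finite $R$ and $D$ such that,
for every finite graph, every entity $i$ and every loss with values in $[0,1]$,
\begin{equation}
 \varepsilon_\ell(J^{15}_{R,D})\le\varepsilon_\ell(J^{(1)})+\delta .
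 \label{eq:main}
\end{equation}
Moreover, there are a set $U$ of vertices of $\cN_{R,D}(i)$ and a function
$\hat m$ of $J^{15}_{R,D}$ such that
\begin{equation}
 \E\,\big|\hat m-\E[r_i\mid J^{(1)},r_{V\setminus U}]\big|\le\delta .
 \label{eq:genie}
\end{equation}
\end{theorem}

By \eqref{eq:main}, any accuracy that an unrestricted algorithm reaches with one
rating per link is reached, up to $\delta$, in time $O(n)$ with fifteen. By
\eqref{eq:genie}, the local data even reproduce the belief of an observer who
has been told the true reputations of all entities outside $U$.

The repetitions do not work by removing the noise. Making a link nearly
noiseless takes a number of ratings that diverges as $p\to1/2$ or as
$\delta\to0$. When $p$ is close to $1/2$, fifteen ratings still say almost
nothing about the link that carries them.

The constants $R,D$ in theorem \ref{thm:main} come from an iteration and are
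enormous. In two broad cases the radius is explicit and small.

\begin{theorem}
\label{thm:radius}
Let $p,q\in(1/2,1)$ and $R\ge1$. On every finite graph and for every entity:
\begin{enumerate}
\item[(a)] $\mathrm{mmse}(J^{15}_{R,\infty})\le\mathrm{mmse}(J^{(1)})+4b_q/R$.
\item[(b)] If $(\cosh\alpha_p)^{K-1}\ge e^{2\alpha_p}$, then
$\varepsilon_\ell(J^{K}_{R,\infty})\le\varepsilon_\ell(J^{(1)})+b_q/R$ for every
loss with values in $[0,1]$.
\end{enumerate}
\end{theorem}

The condition in (b) holds with $K=13$ for $p\ge2/3$ and with $K=6$ for
$p\ge0.9$. Indeed $\alpha^{-1}\ln\cosh\alpha$ is increasing, and at these two
values of $p$ the condition reads $(9/8)^6\ge2$ and $(5/3)^5\ge9$.

\section{Theoretical analysis}
\label{sec:theor}

We begin with a gauge transformation that turns the reputation bias into data.
Let the observer draw independent uniform signs $z_v$, and set
\begin{equation}
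 x_v=r_vz_v,\qquad Y^{(k)}_{uv}=J^{(k)}_{uv}z_uz_v=\xi^{(k)}_{uv}x_ux_v .
\end{equation}
Then $x$ is uniform and independent of $(r,\xi)$. The sign $z_v=x_vr_v$ is an
observation of $x_v$ that is correct with probability $q$. All the observations
$z_v$ and $Y_e^{(k)}$ are independent given $x$. Since $z$ is independent of
$(r,J)$, estimating $x_i$ from $(Y,z)$ on a subgraph is the same problem as
estimating $r_i$ from $J$ on that subgraph.

We write $x_A$ for the restriction of $x$ to a set $A$, and
$x^A=\prod_{v\in A}x_v$. The set of neighbors of $A$ outside $A$ is
$\partial A$. The data of an observer who is told everything outside $U$ are
\begin{equation}
 \cF_U=(z,\,Y^{(1)},\,x_{V\setminus U}).
\end{equation}
They are equivalent to $(z,J^{(1)},r_{V\setminus U})$, and they decrease as $U$
grows. The law of $x_U$ given $\cF_U$ depends only on $z_U$, on $x_{\partial U}$
and on the first ratings of the links that meet $U$.

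A \emph{bond} is a set of one or two vertices. A \emph{ferromagnet} on a finite
set $W$ is a law
\begin{equation}
 \mu(\tau)=\frac{1}{\mathcal Z(\kappa)}\exp\Big(\sum_b\kappa_b\tau^b\Big),
 \qquad \tau\in\{-1,1\}^W,\quad\kappa_b\ge0,
\end{equation}
where $b$ runs over a finite list of bonds, possibly with repetitions. Bonds
with one vertex are fields. We use three classical results.
\begin{itemize}
\item[(A)] \emph{Griffiths inequalities} \cite{KS}. In a ferromagnet,
$\avg{\tau^A}\ge0$ and $\avg{\tau^A\tau^B}\ge\avg{\tau^A}\avg{\tau^B}$ for all
$A,B\subseteq W$. Hence every $\avg{\tau^A}$ is nondecreasing in every
$\kappa_b$, and all second derivatives of $\ln\mathcal Z(\kappa)$ are
nonnegative.
\item[(B)] \emph{FKG inequality} \cite{FKG}. If a positive law on a discrete cube
satisfies $P(a\vee a')P(a\wedge a')\ge P(a)P(a')$, then increasing functions are
nonnegatively correlated. In particular, an Ising model with nonnegative pair
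couplings and fields of any sign increases stochastically with its fields and
with its boundary spins.
\item[(C)] \emph{GHS inequality} \cite{GHS}. In a ferromagnet, all second
derivatives of $\avg{\tau_v}$ with respect to the fields are nonpositive.
\end{itemize}
These results do not apply to the posterior \eqref{eq:post}, whose couplings
have both signs. The next step produces a model to which they do apply.

\subsection{A guess with ferromagnetic errors}

\begin{lemma}
\label{lem:guess}
Let $x$ be uniform on $\{-1,1\}^W$. For a list of bonds, let $Y_b\in\{-1,1\}$ be
independent given $x$, with
$P(Y_b\mid x)=e^{\alpha_bY_bx^b}/(2\cosh\alpha_b)$. There is a randomized
function $\hat x\in\{-1,1\}^W$ of $Y$ such that the error
$\tau=(x_v\hat x_v)_{v\in W}$ is independent of $\hat x$ and is distributed as
the ferromagnet with $e^{2\kappa_b}=\cosh\alpha_b$.
\end{lemma}

\begin{proof}
Draw $\sigma$ from this ferromagnet, independently of $(x,Y)$. Its probability
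is proportional to $\prod_{b:\sigma^b=1}\cosh\alpha_b$. Let $Y'_b=Y_b$ if
$\sigma^b=1$, and let $Y'_b$ be a fresh uniform sign otherwise. Put
$x'_v=x_v\sigma_v$. Then
\[
 P(x,x',Y')\propto
 \prod_{b:\sigma^b=1}\cosh\alpha_b\,\frac{e^{\alpha_bY'_bx^b}}{2\cosh\alpha_b}
 \prod_{b:\sigma^b=-1}\frac12
 \;\propto\; w_{Y'}(x)\,w_{Y'}(x'),
\]
where $w_{Y'}(x)=\exp\big(\frac12\sum_b\alpha_bY'_bx^b\big)$. So, given $Y'$,
the configurations $x$ and $x'$ are independent, each with law proportional to
$w_{Y'}$.

Now discard $\sigma$ and draw $\hat x$ afresh from the law proportional to
$w_{Y'}$. This uses only $Y$ and independent randomness. The pair $(x,\hat x)$
has the law of $(x,x')$. Finally, $x'$ is uniform given $\sigma$, and so it is
independent of $\sigma$.
\end{proof}

In the gauge $x\equiv1$, the couplings $Y'$ follow the correlated ensemble of
\cite{Nishimori}. The lemma says that an observer can manufacture that ensemble
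from independent ratings, without knowing $x$.

\subsection{Screening}

Once $\hat x$ is known, estimating $x$ amounts to estimating $\tau$ under a
ferromagnetic prior. Further ratings shift the couplings of this prior, and
small shifts leave them nonnegative. We show that the influence of the boundary
on the posterior is then controlled by the prior alone.

Let $Q$ be a channel from $\{-1,1\}$ to $\{0,1\}$ with positive entries and
$Q(1|+)>Q(1|-)$. Its \emph{cost} is
\begin{equation}
 c(Q)=Q(0|-)/Q(0|+).
\end{equation}
One rating is such a channel, after relabeling its output, and its cost is
$e^{2\alpha_p}$.

\begin{lemma}
\label{lem:screen}
Let $\tau$ follow a ferromagnet $\mu$ on $W$, and let $L\subseteq T\subseteq W$.
On some bonds with $e^{2\kappa_b}\ge c(Q)$, observe $y_b\sim Q(\cdot|\tau^b)$.
At each $v\in T$, observe a sign $\zeta_v$ that equals $\tau_v$ with probability
$q$. Let all observations be independent given $\tau$. Then
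\begin{equation}
 \E\,\tv\big(P(\tau_L\mid y,\zeta),\,P(\tau_L\mid y,\zeta,\tau_{W\setminus T})\big)
 \le\sum_{v\in L}\big(\E[\tau_v\mid\tau_{W\setminus T}\equiv1]-\E\tau_v\big).
 \label{eq:screen}
\end{equation}
\end{lemma}

\begin{proof}
Write $Q(y|w)=a_ye^{\lambda_yw}$. Then $\lambda_0<\lambda_1$ and
$e^{-2\lambda_0}=c(Q)$. Given $y$, the spins form a ferromagnet, with
$\kappa_b+\lambda_{y_b}\ge0$ on the observed bonds. Conditioning on $\zeta$ adds
the fields $\alpha_q\zeta_v$. Let $\Omega$ be the event
$\tau_{W\setminus T}\equiv1$, and for $v\in L$ define
\[
 F_v(y,\zeta)=\E[\tau_v\mid y,\zeta,\Omega],\qquad
 f_v(y)=\E[\tau_v\mid y,\Omega].
\]
We evaluate these functions at the actual data, whose law is not conditioned on
$\Omega$.

By (B), the law $P(\tau_L\mid y,\zeta,\Omega)$ stochastically dominates
$P(\tau_L\mid y,\zeta,\tau_{W\setminus T})$ for every value of
$\tau_{W\setminus T}$. It therefore also dominates their mixture
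$P(\tau_L\mid y,\zeta)$. Under a monotone coupling, the total variation distance
between two ordered laws is at most half the sum of the differences of their
magnetizations. By the triangle inequality and the tower property, the left side
of \eqref{eq:screen} is at most $\sum_{v\in L}(\E F_v-\E\tau_v)$. It remains to
prove that
\begin{equation}
 \E F_v\le\E f_v\le\E[\tau_v\mid\Omega].
 \label{eq:two}
\end{equation}

For the first inequality, fix $y$. By (B), $F_v(y,\zeta)$ is increasing in
$\zeta$. Since $q>1/2$, its average over $\zeta$ given $\tau_T$ is an increasing
function of $\tau_T$. Again by (B), $P(\tau_T\mid y,\Omega)$ dominates
$P(\tau_T\mid y)$. Hence
\[
 \E[F_v\mid y]\le\E[F_v\mid y,\Omega]=f_v(y).
\]

For the second inequality, note that $P(y)$ is proportional to
$\mathcal Z(\kappa+\lambda_y)\prod_ba_{y_b}$. By (A), this law satisfies the
lattice condition in (B). Also by (A), the functions $f_v(y)$ and
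\[
 g(y)=P(\Omega\mid y)=2^{-|W\setminus T|}\sum_{A\subseteq W\setminus T}\E[\tau^A\mid y]
\]
are increasing in $y$. Thus
$\E f_v\le\E[f_vg]/\E g=\E[\tau_v\mid\Omega]$, which proves \eqref{eq:two}.
\end{proof}

\subsection{The role of the reputation bias}

The right side of \eqref{eq:screen} is small when the ferromagnet is close to
its plus state. A weak field on many layers brings this about, because of the
following form of (C).

\begin{lemma}
\label{lem:concave}
Let $\mu$ be a ferromagnet and $A\subseteq W$. The magnetization of any site $v$
under the law proportional to $\mu(\tau)\prod_{u\in A}(1+t\tau_u)$ is concave in
$t\in[0,1]$.
\end{lemma}

\begin{proof}
Give each $u\in A$ its own variable $t_u\in[0,1)$, which adds the field
$\tanh^{-1}t_u$. The mixed second derivatives are nonpositive by (C). As a
function of one $t_u$, the magnetization is
$(\avg{\tau_v}+t_u\avg{\tau_u\tau_v})/(1+t_u\avg{\tau_u})$, where the averages
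are taken at $t_u=0$. Its derivative is
\[
 \frac{\avg{\tau_u\tau_v}-\avg{\tau_u}\avg{\tau_v}}{(1+t_u\avg{\tau_u})^2},
\]
which is nonincreasing by (A). All entries of the Hessian are therefore
nonpositive. This gives concavity along the diagonal, and $t=1$ follows by
continuity.
\end{proof}

We now return to the network. The following setting is used until the end of
section \ref{sec:perf}. For theorem \ref{thm:radius}, the case $U=H=\emptyset$
is enough.

Let $U$ and $H$ be disjoint sets of entities, and suppose that $x_H$ is known.
Put $S=\{i\}\cup U\cup\partial U$ and $L_0=S\setminus H$. Let $L_j$ be the set
of vertices at distance $j$ from $L_0$ in the graph $G$ with $H$ deleted. Fix
$R\ge1$, and define
\[
 T_j=L_0\cup\dots\cup L_{j-1},\qquad W=T_{R+1}.
\]
Then $U\subseteq T_1$ and $\partial T_j\subseteq L_j\cup H$. A link is
\emph{inner} if it meets $U$. It is \emph{outer} if it meets $T_R$ but not $U$.

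\begin{proposition}
\label{prop:screen}
Set aside $k$ ratings on each outer link, and let
$c(Q)\le(\cosh\alpha_p)^k$. There are $T\in\{T_1,\dots,T_R\}$ and a guess
$\hat x$ on $W\cup H$, with $\hat x_H=x_H$, such that the following holds. The
guess is a randomized function of $x_H$, $z_{W\setminus T}$ and the ratings set
aside. If $y_e\sim Q(\cdot|x^e\hat x^e)$ is drawn with fresh noise on each outer
link, and $\cA=(\hat x,z_T,y)$, then
\begin{equation}
 \E\,\tv\big(P(x_S\mid\cA),\,P(x_S\mid\cA,x_{W\setminus T})\big)\le\frac{b_q|S|}{R}.
\end{equation}
\end{proposition}

\begin{proof}
Condition on $x_H$. A rating of a link $\{u,v\}$ with $v\in H$ then becomes an
observation of the bond $\{u\}$. Define $\kappa$ and $h$ by
$e^{2\kappa}=(\cosh\alpha_p)^k$ and $e^{2h}=\cosh\alpha_q$. For
$1\le j\le R+1$, let $\mu_j$ be the ferromagnet on $W$ with strength $\kappa$ on
the bond of each outer link and field $h$ on $W\setminus T_j$. Put
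\[
 M_j=\sum_{v\in L_0}\E_{\mu_j}\tau_v,\qquad
 M_j^+=\sum_{v\in L_0}\E_{\mu_j}[\tau_v\mid\tau_{W\setminus T_j}\equiv1].
\]

For $j\le R$, apply lemma \ref{lem:concave} to $\mu_{j+1}$ with $A=L_j$. The
total magnetization of $L_0$ is $M_{j+1}$ at $t=0$ and $M_j$ at $t=\tanh h$. It
is $M_j^+$ at $t=1$, because $L_j$ separates $T_j$ from the later layers. By
concavity,
\[
 M_j^+-M_j\le(\coth h-1)(M_j-M_{j+1})=b_q(M_j-M_{j+1}).
\]
The right sides sum over $j\le R$ to at most $b_q|L_0|$. So there is a $j$ with
$M_j^+-M_j\le b_q|S|/R$. Take $T=T_j$.

Apply lemma \ref{lem:guess} to the ratings set aside and to $z_{W\setminus T}$.
Given the resulting $\hat x$, the error $\tau$ has law $\mu_j$. The observations
$z_T$ were not used, so the signs $\zeta_v=z_v\hat x_v$, $v\in T$, are
observations of $\tau_v$ with fresh noise. Lemma \ref{lem:screen}, with $L=L_0$,
completes the proof.
\end{proof}

\section{Performance on arbitrary topologies}
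\label{sec:perf}

We will use the following fact. In a decision problem with a fixed observation
channel and a loss in $[0,C]$, changing the prior by $d$ in total variation
changes the risk of every rule by at most $Cd$. It therefore changes the least
risk by at most $Cd$. For the squared error of an estimate in $[-1,1]$ we can
take $C=4$.

\subsection{High signal level}

\begin{proof}[Proof of theorem \ref{thm:radius}(b)]
Apply proposition \ref{prop:screen} with $U=H=\emptyset$, so that $S=\{i\}$. Set
aside the ratings $2,\dots,K$. Let $Q$ be the channel of one rating, realized as
$y_e=(1+Y_e^{(1)}\hat x^e)/2$. The hypothesis on $K$ is exactly the required
bound on the cost.

The data $\cA$ are a randomized function of $J^K_{R,\infty}$. They contain
$z_i$, so a conditional law of $x_i$ determines that of $r_i$. The data
$(\cA,x_{W\setminus T})$ contain everything on which the law of $r_i$ given
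$\cF_T$ depends. Therefore
\[
 \varepsilon_\ell(J^K_{R,\infty})\le\varepsilon_\ell(\cA)
 \le\varepsilon_\ell(\cA,x_{W\setminus T})+\frac{b_q}{R}
 \le\varepsilon_\ell(\cF_T)+\frac{b_q}{R}
 \le\varepsilon_\ell(J^{(1)})+\frac{b_q}{R}. \qedhere
\]
\end{proof}

\subsection{Any signal level}

As $p\to1/2$, one rating shifts a coupling by $\alpha_p$, while a rating spent
on the guess contributes only about $\alpha_p^2/4$. The argument above then
needs unboundedly many ratings. We avoid this by passing through an asymmetric
channel, which rarely raises a coupling by a lot and otherwise lowers it by a
little. This channel appears only in the analysis.

For data $\cA$, let $\Phi(\cA)=\E[\E[x_i\mid\cA]^2]$. The least squared error in
estimating $x_i$ is $1-\Phi(\cA)$.

\begin{lemma}
\label{lem:channel}
For every $p\in(1/2,1)$ there is a channel $Q$ with
$c(Q)\le(\cosh\alpha_p)^{12}$ and the following property. Let a sign $w$ and
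data $\cA$ have any joint law with $x_i$, and let $w$ be observed with fresh
noise. Then
\begin{equation}
 \Phi(\cA,\text{one rating of }w)\le\Phi(\cA,\text{output of }Q\text{ on }w)
 \le\Phi(\cA,\text{three ratings of }w).
\end{equation}
\end{lemma}

\begin{proof}
Condition on $\cA$. Let $\pi=P(w=1)$, which we may assume to lie in $(0,1)$, and
write $\E[x_i\mid w]=a+a'w$. If a channel has output laws $P_\pm$, observing its
output $y$ increases $\Phi$ by
\[
 a'^2\,\mathrm{Var}\,\E[w\mid y]=4a'^2\pi^2(1-\pi)^2I(\pi),\qquad
 I(\pi)=\sum_y\frac{(P_+(y)-P_-(y))^2}{\pi P_+(y)+(1-\pi)P_-(y)} .
\]
So it suffices to order the three functions $I$ for all $\pi$. For a statistic
$X(y)$ with $\Delta=\E_+X-\E_-X\neq0$, the Cauchy--Schwarz inequality gives
$\Delta^2\le I(\pi)\,\mathrm{Var}X$. That is,
\begin{equation}
 \frac1{I(\pi)}\le\pi(1-\pi)+\pi\frac{\mathrm{Var}_+X}{\Delta^2}
 +(1-\pi)\frac{\mathrm{Var}_-X}{\Delta^2},
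 \label{eq:cs}
\end{equation}
with equality if the output takes only two values.

Let $s=\sinh^2\alpha_p$. For one rating, both ratios
$\mathrm{Var}_\pm X/\Delta^2$ equal $1/(4s)$. For the sum of three ratings, both
equal $1/(12s)$. By \eqref{eq:cs}, it is enough that both ratios for $Q$ lie in
$[1/(12s),1/(4s)]$.

If $p\ge2/3$, take $Q$ to be one rating. Its cost was checked after theorem
\ref{thm:radius}. If $p<2/3$, then $s<1/8$, and we take
\[
 Q(1|+)=\frac{9s}{1+9s},\qquad Q(1|-)=\frac{3s}{1+9s}.
\]
The two ratios are $1/(4s)$ and $(1+6s)/(12s)$, and both lie in the required
interval. The cost is $1+6s\le(1+s)^6=(\cosh\alpha_p)^{12}$.
\end{proof}

\begin{proposition}
\label{prop:annulus}
In the setting of proposition \ref{prop:screen}, let $\cD$ consist of $x_H$,
$z_W$, the first rating of each inner link and fifteen ratings of each outer
link. Then
\begin{equation}
 \Phi(\cD)\ge\Phi(\cF_{T_R})-\frac{4b_q|S|}{R}.
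\end{equation}
\end{proposition}

\begin{proof}
If $i\in H$ then $\Phi(\cD)=1$, so assume $i\notin H$. Set aside the ratings
$4,\dots,15$ of the outer links. Take $Q$ from lemma \ref{lem:channel}, and take
$T,\hat x,y$ from proposition \ref{prop:screen}. Let $O$ be the first ratings of
the inner links. Let $Y_1$ be the first ratings of the outer links, and $Y_3$
their first three ratings. We claim that
\begin{align*}
 \Phi(\cD)&\ge\Phi(O,\hat x,z_T,Y_3)\\
 &\ge\Phi(O,\hat x,z_T,y)\\
 &\ge\Phi(O,\hat x,z_T,y,x_{W\setminus T})-4b_q|S|/R\\
 &\ge\Phi(O,\hat x,z_T,Y_1,x_{W\setminus T})-4b_q|S|/R\\
 &\ge\Phi(\cF_T)-4b_q|S|/R .
\end{align*}

The first line holds because $\hat x$ is a randomized function of $\cD$. Given
$\hat x$, a rating of $e$ is equivalent to a rating of $x^e\hat x^e$. The second
and fourth lines thus follow from lemma \ref{lem:channel}, applied to one outer
link at a time.

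For the third line, note that $O$ depends only on $x_S$ and on noise that is
independent of all the other variables involved. Once the other data are fixed,
we are estimating $x_i$ from $O$, and the prior is the conditional law of $x_S$.
By proposition \ref{prop:screen}, revealing $x_{W\setminus T}$ changes this
prior by at most $b_q|S|/R$ on average.

The data in the fourth line contain everything on which $\E[x_i\mid\cF_T]$
depends, which gives the fifth. Finally, $\Phi(\cF_T)\ge\Phi(\cF_{T_R})$ because
$T\subseteq T_R$.
\end{proof}

Taking $U=H=\emptyset$, and using $\Phi(\cF_{T_R})\ge\Phi(\cF_V)$, proves
theorem \ref{thm:radius}(a).

\subsection{Any loss and any degree}

A smaller squared error does not by itself imply a smaller error probability.
But if two sets of data are nested and have nearly the same squared error, their
posterior means are close. This is why proposition \ref{prop:annulus} uses only
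one rating on the inner links: its data are then no more informative than
$\cF_U$, and nearly as informative as $\cF_{T_R}$. We look for a scale at which
these two bounds meet. Entities of large degree are placed in $H$, since they
can be estimated directly from their neighbors.

\begin{proof}[Proof of theorem \ref{thm:main}]
Put $\eta=\delta^2/3$, $N=\lceil1/\eta\rceil$ and
$\gamma=(2p-1)^2(2q-1)^2/2$. Start from $\rho_0=D_0=0$. For $0\le k<N$, define
\[
 n_k=(D_k+1)^{\rho_k},\qquad R_k=\lceil4b_qn_k/\eta\rceil,\qquad
 \rho_{k+1}=\rho_k+R_k,
\]
and choose $D_{k+1}>D_k$ so large that
\begin{equation}
 4n_k(D_{k+1}+1)^{R_k}e^{-\gamma D_{k+1}}\le\eta .
 \label{eq:D}
\end{equation}
We prove the theorem with $R=\rho_N+1$ and $D=D_N$, which depend only on
$p,q,\delta$. Write $\cN=\cN_{R,D}(i)$.

\emph{Nested sets.} Let $U_0=\emptyset$. Suppose that $U_k$ has been defined and
that its vertices have degree at most $D_k$. Put
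$S_k=\{i\}\cup U_k\cup\partial U_k$, and let $H_k$ be the set of all vertices of
degree greater than $D_{k+1}$. Let $U_{k+1}$ be the set $T_{R_k}$ built from
$U=U_k$ and $H=H_k$. Then $U_k\subseteq U_{k+1}$, and the vertices of $U_{k+1}$
have degree at most $D_{k+1}$. Every vertex of $S_{k+1}$ is reached from $S_k$ in
at most $R_k$ steps, each of which starts at such a vertex. By induction, $S_k$
lies in $\cN_{\rho_k,D_k}(i)$, so that
\[
 |S_k|\le n_k,\qquad |S_{k+1}|\le n_k(D_{k+1}+1)^{R_k}.
\]
The subgraph $\cN$ contains every link that meets $U_{k+1}$, and the first
$D_{k+1}$ links of every vertex of $S_{k+1}$.

Let $\cL_k$ consist of $z$ on $\cN$, the first rating of each link that meets
$U_k$, and fifteen ratings of every other link of $\cN$.

\emph{Lower bound on $\Phi(\cL_k)$.} Proposition \ref{prop:annulus}, applied to
$U_k,H_k,R_k$, gives data $\cD_k$ with
$\Phi(\cD_k)\ge\Phi(\cF_{U_{k+1}})-\eta$. The values $x_v$ with
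$v\in H_k\setminus S_{k+1}$ are independent of $x_i$ and the rest of $\cD_k$
taken together, so they can be dropped. All that remains is contained in
$\cL_k$, except for the values $x_v$ with $v\in H_k\cap S_{k+1}$.

Guess each such $x_v$ by the sign of $\sum_uY^{(1)}_{uv}z_u$, where $u$ runs over
the first $D_{k+1}$ neighbors of $v$. After multiplication by $x_v$, the terms
are the independent signs $\xi^{(1)}_{uv}r_u$, with mean $(2p-1)(2q-1)$. By
Hoeffding's inequality, the guess fails with probability at most
$e^{-\gamma D_{k+1}}$. Insert these guesses into the optimal estimate for
$\cD_k$. By \eqref{eq:D}, its squared error grows by at most $\eta$. Hence
\begin{equation}
 \Phi(\cL_k)\ge\Phi(\cF_{U_{k+1}})-2\eta .
 \label{eq:lower}
\end{equation}

\emph{Comparison with $\cF_{U_k}$.} Add to $\cF_{U_k}$ the ratings $2,\dots,15$
of all links that do not meet $U_k$. Both ends of these links are already known,
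so the new ratings reveal only independent noise and leave
$\E[x_i\mid\cF_{U_k}]$ unchanged. The enlarged data contain $\cL_k$. By
orthogonality and \eqref{eq:lower},
\begin{align*}
 \E\big(\E[x_i\mid\cF_{U_k}]-\E[x_i\mid\cL_k]\big)^2
 &=\Phi(\cF_{U_k})-\Phi(\cL_k)\\
 &\le\Phi(\cF_{U_k})-\Phi(\cF_{U_{k+1}})+2\eta .
\end{align*}
The differences $\Phi(\cF_{U_k})-\Phi(\cF_{U_{k+1}})$ sum over $k<N$ to at most
$1$. So for some $k$ the left side is at most $3\eta=\delta^2$.

Take $U=U_k$ and $\hat m=z_i\E[x_i\mid\cL_k]=\E[r_i\mid\cL_k]$. Since $z$ is
independent of $(r,J)$, this is a function of $J^{15}_{R,D}$, and
\eqref{eq:genie} follows. For any loss we then have
\[
 \varepsilon_\ell(J^{15}_{R,D})\le\varepsilon_\ell(\cL_k)
 \le\varepsilon_\ell(\cF_U)+\delta\le\varepsilon_\ell(J^{(1)})+\delta. \qedhere
\]
\end{proof}

\section{Limits of locality}
\label{sec:limits}

Two standard examples show how far the results can be pushed. We use the fact
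that $\Phi$ is subadditive for conditionally independent symmetric observations
of a uniform sign \cite{EKPS}. Indeed, two observations with squared posterior
means $a$ and $a'$ combine to give $(a+a'-2aa')/(1-aa')\le a+a'$ on average. We
also use that the MPM error is at least $(1-\sqrt\Phi)/2$. Let $m=2q-1$.

\subsection{The radius}

Theorem \ref{thm:radius} needs a radius of order $1/(\delta m^2)$, uniformly in
$p$ and in the graph. The dependence on $m$ cannot be improved. On a long cycle,
even noiseless ratings within radius $R$ provide only $2R+1$ observations of
$x_i$, each with squared posterior mean $m^2$. If $1\le R\le1/(12m^2)$, then
$\Phi\le1/4$ and the local error is at least $1/4$.

The global error, on the other hand, can be made arbitrarily small. First take
the cycle so long that the trustworthy entities are very likely a majority. Then
take $p$ so close to $1$ that all ratings are very likely correct.

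\subsection{Ratings of three entities}

Suppose that a rating concerns three entities and equals $\xi r_ur_vr_w$. Then no
number of repetitions is enough. This is the familiar hard phase of planted
parity problems \cite{ZK}, and we recall the argument.

Rate $dn$ independent uniform triples, once each. A candidate configuration with
overlap $\omega$ with the truth agrees with each rating with probability
$(1+(2p-1)\omega^3)/2$. Apply Hoeffding's inequality and a union bound over the
$2^n$ candidates. For $d=d(p,\delta)$ large and for every $q$, the candidate that
agrees with the most ratings errs on at most $\delta n$ entities, with
probability tending to $1$.

A neighborhood of fixed radius converges to a tree of triples, in which each
entity has on average $3d$ triples below it. Let $\phi_t$ be the mean of $\Phi$
for depth $t$ and noiseless ratings. Posterior means multiply across a parity
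constraint, so $\phi_0=m^2$ and $\phi_{t+1}\le m^2+3d\phi_t^2$. If
$12dm^2\le1$, then $\phi_t\le2m^2$ for all $t$. Every estimate of fixed radius
thus has mean error at least $(1-\sqrt2\,m)/2-o(1)$, however often the ratings
are repeated.

Lemma \ref{lem:guess} remains true for triples. The proof uses that ratings are
pairwise through (B) and (C), in lemmas \ref{lem:screen} and \ref{lem:concave}.

\section{Conclusions}
\label{sec:concl}

For independent binary reputations with a biased prior and known parameters, a
view of the whole network is worth at most a factor of fifteen in the number of
independent ratings. This holds on every topology and at every noise level. In
particular, no network supports a hard phase for the estimation of individual
reputations that is wider than this factor.

We have not shown that extra ratings are ever necessary. The main open question
is whether fifteen can be replaced by one, as it can on tree-like graphs
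\cite{YP}. That would rule out a hard phase for this task altogether.

On the practical side, our estimate sums over all configurations of a
neighborhood. Its running time is linear in $n$, but with a very large constant,
and our results say nothing about belief propagation itself on graphs with short
cycles. One would like a running time that is polynomial in $1/\delta$ and
$1/(2q-1)$. We have also assumed independent noise, which does not cover the
attacks considered in \cite{MV}.

\appendix
\section{Computation of the local estimate}
\label{app:alg}

The guess $\hat x$, the channel $Q$ and the sets $U_k$ are needed only in the
analysis. The algorithm, written here for the error probability, is as follows.

\medskip
\begin{algorithmic}[1]
\REQUIRE adjacency lists of $G$; $p$, $q$, $R$, $D$; ratings
$J_e^{(1)},\dots,J_e^{(15)}$
\ENSURE $\{\hat r_i\}$
\FOR{$i\in V$}
\STATE build $\cN_{R,D}(i)$ by breadth-first search, following at most $D$ links
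from each entity
\STATE $m_i\gets$ mean of $r_i$ under \eqref{eq:post} with $K=15$, by direct
summation
\STATE $\hat r_i\gets1$ if $m_i\ge0$, and $\hat r_i\gets-1$ otherwise
\ENDFOR
\end{algorithmic}
\medskip

With $M=(D+1)^R$, each pass of the loop takes $O(M^22^M)$ arithmetic operations,
whatever the size and the degrees of the network.

\end{document}
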